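# Representing Markov Networks and Quantum Circuits within Probabilistic Horn Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In Poole's probabilistic Horn abduction, hypotheses are probabilistically independent whenever they are logically independent. We determine what can be represented in polynomial size under this assumption. Up to an exponentially small error, the answer is exactly the distributions given by normalised sums of products of tables whose entries may have either sign. These include Markov networks, posteriors of Bayesian networks, and outputs of quantum circuits. Each is obtained, without conditioning, as a polynomial-time function of equiprobable hypotheses. It follows that estimating a prior probability to within an additive constant is #P-hard. Unless the polynomial hierarchy collapses, the language has no polynomial-size translation into Bayesian or Markov networks, even with hidden variables.

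## 1 Introduction

Poole [1991] attaches priors to the hypotheses of a Horn theory with integrity constraints, and assumes that the logic accounts for all dependence among them. He shows how to represent Bayesian networks, and makes two further suggestions. One is that the independence assumption loses nothing, since a new hypothesis can always serve as the common cause of a dependence. The other is that sensible propositional theories amount to Bayesian networks.

Every finite distribution is a Bayesian network of some size, so the substance of both suggestions lies in the size of the representation. Later languages [Poole, 1993; Sato, 1995] are built on independent choices, and their finite ground theories translate directly into Bayesian networks. In this paper we return to the original language, with arbitrary Horn constraints. The main contributions are:

- We characterise its expressive power. Call a factor graph with hidden variables and possibly negative entries a *signed network*. Every distribution defined by a signed network is, within error $2^{-t}$, an efficiently computable function of the hypotheses of a theory of size polynomial in the network and in $t$. Conversely, every such function is defined by a signed network (Theorem 3.5 and Lemma 3.2).

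- We determine the complexity of approximate inference. The probability of a conjunction of hypotheses is a product of priors or zero. Nevertheless, estimating the prior of a derived atom to within a constant is #P-hard (Theorem 4.1). In a Bayesian network this task is solved by sampling.

- We show that common causes cannot be supplied at polynomial cost, unless the polynomial hierarchy collapses (Theorem 5.1).

The difficulty is that constraints cannot simply filter out unwanted worlds. No renormalisation is allowed, and every consistent set of hypotheses must remain exactly independent. Under this rule, forbidding one set changes the probabilities of smaller worlds with alternating signs. We arrange for exponentially rare constraints to have a large combined effect of a prescribed form, while every world keeps a nonnegative probability.

## 2 Probabilistic Horn Abduction

### 2.1 Horn clause abduction

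A **theory** consists of a finite consistent set $F$ of ground Horn clauses and a finite set $H$ of hypotheses with rational priors $p_h$. A clause may have *false* as its head, but not a hypothesis.[^1] A set $S\subseteq H$ is **consistent** if $F\cup S\not\models \mathit{false}$, and is a **nogood** otherwise. In such a theory the logically independent sets of [Poole, 1991, Definition 2.3] are just the consistent sets. We write $p^S=\prod_{h\in S}p_h$.

[^1]: Poole also lets hypotheses imply one another. This does not affect our upper bounds. Discarding implied members of a consistent set one at a time leaves an equivalent logically independent set, so the probability of a conjunction of hypotheses is still computable in polynomial time.

### 2.2 Probabilities

**Definition 2.1** A theory is **coherent** if there is a random set $X\subseteq H$, the true hypotheses, such that $P(S\subseteq X)=p^S$ for every consistent $S$ and $P(S\subseteq X)=0$ for every nogood $S$.

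This says that Poole's independence assumption can be met. As in his covering assumption, an atom $g$ is true when $F\cup X\models g$. By inclusion–exclusion, $P(X=T)$ must equal

$$\mu(T)=\sum_{S\supseteq T,\ S\text{ consistent}}(-1)^{|S\setminus T|}\,p^S. \tag{1}$$

These numbers always sum to one, and the theory is coherent exactly when none is negative.[^2]

[^2]: This is the strongest reading of the assumption, so the theories we construct also satisfy weaker readings. Poole's calculations use it only for minimal explanations. His smoke alarm example becomes coherent in the present sense once the alternatives in each row of a table are declared mutually inconsistent, as in [Poole, 1993].

**Example 2.2** Take hypotheses $a,b_1,\dots,b_4$, each with prior $1/6$, and the clauses

$$\mathit{false}\leftarrow a\wedge b_i,\qquad \mathit{false}\leftarrow b_i\wedge b_j\wedge b_k\quad(i<j<k).$$

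Then $\mu(\{a\})=1/6$, $\mu(\{b_i,b_j\})=1/36$, $\mu(\{b_i\})=1/12$ and $\mu(\emptyset)=1/3$. Forbidding $a$ would raise $\mu(\emptyset)$ by $1/6$. Forbidding all six pairs would *lower* it by $1/6$. Our construction grows out of this difference in sign.

### 2.3 The effect of a constraint

Fix a coherent theory whose distribution $\nu$ is positive on every consistent set. Call its consistent sets **states**. The **effect** of a function $f$ on states is

$$\widehat f(T)=\frac1{\nu(T)}\sum_{\text{states }S\supseteq T}(-1)^{|S\setminus T|}\,p^Sf(S).$$

If we add constraints, and $f$ is the indicator of the states that remain consistent, then (1) for the new theory is $\nu(T)\widehat f(T)$.

Let $\chi_S(T)$ be the indicator of $S\subseteq T$. Directly from the definition,

$$\widehat 1=1,\qquad \widehat{\chi_S}(T)=(-1)^{|S\setminus T|}\frac{\nu(S\cup T)}{\nu(T)},\qquad E_\nu\widehat f=f(\emptyset). \tag{2}$$

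A union of theories on disjoint atoms has the product distribution. The effect of a product of functions, one on each part, is the product of their effects.

## 3 Representing signed networks

**Definition 3.1** A **signed network** has visible variables $x\in\{\pm1\}^n$, binary hidden variables, and a list of integer tables, each on some of the variables. Let $W(x)$ be the product of the tables, summed over the hidden variables, and let $Z=\sum_xW(x)$. We require $Z>0$ and put $\pi=W/Z$. The network is **proper** if $W\ge0$.

Size is measured in bits. With nonnegative tables, these are Markov networks with hidden variables, which include Bayesian networks conditioned on evidence. A quantum circuit of Hadamard and Toffoli gates also gives a proper signed network, since the probability of an output is proportional to the square of a signed sum over paths.

An equivalent description is

$$W(x)=\sum_{u\in\{0,1\}^b:\ x(u)=x}w(u), \tag{3}$$

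where $b\ge1$ and a Boolean circuit computes $x(u)$ and $w(u)\in\{-1,0,1\}$. Given tables, let $u$ list all the variables together with a counter $c\ge0$. Let $w(u)$ be the sign of the product of the tables if $c$ is less than its absolute value, and zero otherwise. In the other direction, give each gate a hidden variable and a table that enforces its value.

A **decoder** for a theory is a Boolean circuit $f$ whose inputs are the hypotheses. It can be written as Horn rules that may also test for the absence of a hypothesis. Decoders add nothing to the power of Bayesian or Markov networks with hidden variables, where gates are deterministic nodes.

**Lemma 3.2** *Given a coherent theory and a decoder $f$, we can construct in polynomial time a proper signed network, together with its $Z$, such that $\pi$ is the distribution of $f(X)$.*

The proofs of the lemmata are in appendix A. The rest of this section establishes the converse.

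### 3.1 Blocks

The first step is a theory in which exponentially many disjoint families of potential nogoods have, apart from sign, exactly the same effect on nearly every state.

**Lemma 3.3** *There is a constant $r_0$ for which the following holds. Let $r\ge r_0$ and $1/\varepsilon\in[1,r^r]$ be powers of two. In time polynomial in $r$ we can construct a coherent theory, called a **block**, with equal priors and with a distribution $\nu$ that is positive on every state. Certain states are **keys**, each carrying one message $\omega\in\{0,1\}^r$ and one sign $\sigma=\pm1$. Certain states are **typical**. Let $I_{\omega,\sigma}(T)$ be the indicator that $T$ contains a key carrying $(\omega,\sigma)$. Then:*

*(a) A state contains at most one key. We can construct Horn clauses of polynomial size that detect the key and derive its message and sign.*

*(b) There is a polynomial-time function $\gamma$ on states with $|\gamma|\le\frac12$, $E_\nu\gamma=0$ and $E_\nu\gamma^2\ge\frac1{30}$.*

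*(c) If $T$ is typical then $\widehat I_{\omega,\sigma}(T)=\sigma\varepsilon\gamma(T)$ for all $\omega,\sigma$. The atypical states have total probability at most $e^{-r/5}$.*

*(d) If $T$ is atypical and contains no key, then $\sum_{\omega,\sigma}|\widehat I_{\omega,\sigma}(T)|\le1/r$. If $T$ contains a key, then $\widehat I_{\omega,\sigma}(T)=I_{\omega,\sigma}(T)$ for all $\omega,\sigma$.*

### 3.2 Joining blocks

We assign $\ell$ blocks to each visible variable, making $J=n\ell$ blocks in all. Write $x_{[j]}$ for the variable to which block $j$ is assigned. We then forbid certain sets of blocks from holding keys with a common message. Each message names one summand of a joint cumulant of $\pi$.

**Lemma 3.4** *Given a signed network, its $Z$, and $\ell$, we can construct, in time polynomial in the size of the network and $\ell$, a number $\theta\in(\frac12,1]$ and a theory with the following properties. It consists of $J$ copies of a block with $r\ge64J^2$, together with further clauses. Whenever $T_1,\dots,T_J$ are typical,*

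$$\mu(T_1,\dots,T_J)=\sum_x\pi(x)\prod_{j=1}^J\nu(T_j)\bigl(1+\theta x_{[j]}\gamma(T_j)\bigr). \tag{4}$$

*If the network is proper, the theory is coherent.*

Thus the blocks behave like independent noisy observations of a sample from $\pi$.

**Theorem 3.5** *Given a proper signed network, its $Z$, and $t\ge1$, we can construct a coherent theory with equal priors and a decoder $f$ such that $f(X)$ is within total variation distance $2^{-t}$ of $\pi$. The construction is deterministic and takes time polynomial in the size of the network and $t$.*

**Proof:** Apply Lemma 3.4 with $\ell=1800(t+n+1)$. Since $E_\nu\gamma=0$, the right side of (4) defines a distribution $\mu^*$ on all tuples of states. It draws $x$ from $\pi$ and then draws the blocks independently. As $\mu$ and $\mu^*$ agree on typical tuples, their distance is at most the $\mu^*$-probability that some block is atypical. This is at most $\frac32Je^{-r/5}\le2^{-t-1}$.

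Let output $i$ of $f$ be the sign of the sum of $\gamma(T_j)$ over the blocks assigned to variable $i$. Under $\mu^*$, given $x$, each $x_{[j]}\gamma(T_j)$ lies in $[-\frac12,\frac12]$ and has mean $\theta E_\nu\gamma^2>1/60$. By Hoeffding's inequality, $f(X)\ne x$ with probability at most $ne^{-\ell/1800}\le2^{-t-1}$. □

The number $Z$ is needed only to write the theory down. A theory of polynomial size exists for every proper signed network.

## 4 Approximate inference

Poole's best-first search gives bounds on a probability that tighten as explanations are found. We can now say how hard it is for any procedure to obtain useful bounds in a coherent theory, when explanations may overlap.

A *gap function* is a difference of two #P functions. A promise problem is in PromiseAWPP if some gap function, divided by a positive polynomial-time integer function, lies in $[\frac23,1]$ on yes instances and in $[0,\frac13]$ on no instances [Fenner, 2003]. The class contains bounded-error quantum polynomial time [Fortnow and Rogers, 1999].

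**Theorem 4.1** *Given a coherent theory and an atom $g$, distinguishing $P(g)\ge\frac23$ from $P(g)\le\frac13$ is complete for PromiseAWPP. It is #P-hard under polynomial-time Turing reductions.*

The atom is defined by Horn clauses alone, and no evidence is observed.

**Proof:** Membership follows from Lemma 3.2. For hardness, let the gap be $C$ and the denominator $Z$, with $0\le C\le Z$. Apply Theorem 3.5 with $t=4$ to $W(1)=C$, $W(-1)=Z-C$. Regarding the decoder as $0/1$-valued, $P(f(X)=1)$ is at least $0.6$ on yes instances and at most $0.4$ on no instances.

It remains to remove negation from $f$. Define the score of $T$ to be $|T|+f(T)$. For each $v$, push the negations in $f$ to the inputs, and replace each $\neg h$ by "at least $v$ hypotheses other than $h$ hold". This device of Berkowitz [1982] gives a monotone circuit $f_v$ that agrees with $f$ when $|T|=v$. The score exceeds $v$ exactly when

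$$|T|>v\quad\text{or}\quad\bigl(|T|\ge v\text{ and }f_v(T)=1\bigr).$$

Take $K=100(|H|+1)^2$ disjoint copies of the theory. Let $g$ say that their average score is at least $\sum_hp_h+\frac12$. Threshold functions have monotone circuits of polynomial size, so $g$ has a Horn definition of polynomial size. Each score has mean $\sum_hp_h+P(f(X)=1)$ and variance at most $(|H|+1)^2/4$. By Chebyshev's inequality, $P(g)\ge\frac34$ on yes instances and $P(g)\le\frac14$ on no instances.

Finally, suppose a #P value $C'$ is known to lie in the integer interval $[a,a+Z]$, with $Z\ge1$. Apply the reduction to $C=C'-a$. The answer "yes" excludes $C\le Z/3$, and "no" excludes $C\ge2Z/3$. Each query shrinks the interval to at most two thirds of its length, so polynomially many queries determine $C'$. □

The same construction shows how hard it is to check that the independence assumption can be met.

**Theorem 4.2** *Deciding whether a theory is coherent is $\mathrm{coNP}^{\mathrm{PP}}$-complete.*

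**Proof:** After clearing denominators, (1) is a gap function of $T$, and coherence says that it is nonnegative for all $T$. This gives membership.

For a formula $\psi(x,y)$, let $C(x)$ be the number of falsifying $y$ minus the number of satisfying $y$. Deciding whether $C(x)\ge0$ for all $x$ is the complement of the $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MAJSAT [Littman *et al.*, 1998]. Put $W(x,1)=C(x)$ and $W(x,-1)=2^{|y|}-C(x)$, so that $Z=2^{|x|+|y|}$. Write this network in the form (3) and apply Lemma 3.4 with $\ell=30b$. If $W\ge0$, the theory is coherent.

Otherwise, let $x^*$ be an assignment to all visible variables with $W(x^*)\le-1$. By Lemma 3.3(b), the positive and negative parts of $\gamma$ each have mean at least $1/30$. So there are typical states with $\gamma\ge1/40$ and typical states with $\gamma\le-1/40$. Choose typical $T_j$ with $x^*_{[j]}\gamma(T_j)\ge1/40$. In (4), the product for any other assignment is at most $(79/81)^\ell<2^{-b}$ times the product for $x^*$. Since $\sum|W|\le2^b$, the sum is negative. □

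## 5 Common causes

Poole justifies his assumption by Reichenbach's principle, adding hidden causes until the dependencies are explained. The next theorem concerns the cost of explaining in this way the dependencies that the constraints themselves create. It is about the distribution $\mu$ of the hypotheses, with no decoder.

**Theorem 5.1**

*(a) Suppose that for every coherent theory, $\mu$ is a marginal of a Bayesian or Markov network of polynomial size. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and the polynomial hierarchy collapses.*

*(b) Suppose a polynomial-time algorithm turns every coherent theory into a Bayesian network whose marginal on $H$ is within total variation distance $1/10$ of $\mu$. Then $\mathrm{BPP}=\mathrm P^{\#\mathrm P}$.*

*(c) An algorithm that sees $F$ only through consistency tests needs $2^{|H|^{\Omega(1)}}$ tests, in the worst case, to sample within distance $1/10$ of $\mu$.*

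**Proof:** (a) Let $x$ range over formulas encoded in $n$ bits. Valiant and Vazirani [1986] give a randomised polynomial-time transformation that preserves unsatisfiability and leaves a satisfiable formula with exactly one solution with probability $\Omega(1/n)$. By a union bound, we can fix $O(n^2)$ random strings so that, for every satisfiable $x$, at least one succeeds. Let $C_i(x)$ count the solutions obtained with string $i$. Following Toda and Ogiwara [1992], put

$$W(x)=\prod_i\bigl(1-C_i(x)\bigr).$$

This is a signed network of polynomial size, and it equals the indicator of unsatisfiability. We may assume that it is not identically zero.

Apply Theorem 3.5 with $t=n+3$. Then $P(f(X)=x)$ is at least $\frac78 2^{-n}$ for unsatisfiable $x$ and at most $\frac18 2^{-n}$ otherwise. Under the supposition, this probability has the form (3) with $w\ge0$, divided by a number that does not depend on $x$. The protocol of Goldwasser and Sipser [1986] certifies a lower bound on such a count, given a constant-factor gap. So unsatisfiability has Arthur–Merlin proofs with advice, and lies in NP/poly. The hierarchy then collapses to its third level [Yap, 1983].

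(b) Apply Theorem 3.5 with $t=6$ to the one-variable networks in the proof of Theorem 4.1. Repeatedly sampling the Bayesian network and decoding answers each query in that proof with high probability.

(c) In (3), take $b=n$, let $x(u)$ encode $u$, and let $w$ be the indicator of one unknown string. Then $Z=1$. Apply Theorem 3.5 with $t=2$. The hypotheses, priors and decoder do not depend on the unknown string. By the construction in Lemma 3.4, a consistency test can be answered with at most $J^2$ evaluations of $w$. A sample reveals the string with probability greater than $1/2$, which requires $\Omega(2^n)$ evaluations. □

## 6 Comparison with Other Systems

The closest mathematical work concerns the measure (1). When the minimal nogoods are pairs, it is the measure of Shearer [1985]. Abbes [2025] studies the general case under the name *configured spaces*, including the nonnegativity criterion of section 2.2. For pairwise nogoods, Harvey *et al.* [2018] show that evaluating $\mu(\emptyset)$ and testing Shearer's condition are #P-hard. Theorem 4.1 gives hardness at constant additive error, using long nogoods specified by Horn rules.

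Assumption-based systems in the Dempster–Shafer tradition condition on consistency [Laskey and Lehner, 1989]. Conditioning encodes Markov networks easily, but it changes the priors and destroys independence. In our theories both are preserved exactly.

Buchman and Poole [2017] extend probabilistic logic programs with negative parameters. Barrett *et al.* [2019] characterise AWPP by machines with signed transition weights, which are close to our signed networks. Theorem 3.5 obtains this power with ordinary probabilities throughout.

For Bayesian networks, additive approximation of a posterior is NP-hard [Dagum and Luby, 1993], but can be done in randomised polynomial time with an NP oracle [Stockmeyer, 1983]. Broadrick *et al.* [2025] separate tractable marginalisation from stronger exact queries. Our separation is between exact tractability of all positive conjunctions and approximate sampling.

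## 7 Conclusion

With arbitrary Horn constraints, Poole's independence assumption gives a language as succinct as signed networks, up to decoding and an exponentially small error. This supports his claim of representational adequacy at polynomial size, for a class containing all Markov networks and quantum circuits. It also shows that the later restriction to independent choices reduces succinctness, unless the polynomial hierarchy collapses.

The polynomial in our construction has a very large degree, which we have not tried to reduce. We do not know whether nogoods of bounded size suffice, or whether the decoder in Theorem 3.5 can be made free of negation. Poole's closing remark concerns theories in which the explanations of the values of each variable are also exclusive and exhaustive. Our theories do not meet that extra condition, and we leave open whether coherent theories that do meet it have small Bayesian networks.

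## A Proofs of Lemmata

### Proof of Lemma 3.2

By (1), $P(f(X)=x)$ is the sum of $(-1)^{|S\setminus T|}p^S$ over pairs $T\subseteq S$ with $S$ consistent and $f(T)=x$. Consistency is decided in polynomial time by forward chaining. Let $Z$ be the product of the denominators of the priors. After multiplication by $Z$, each summand is an integer computable in polynomial time. Adding a counter gives the form (3). □

### Proof of Lemma 3.3

All estimates are for sufficiently large $r$. Put

$$q=r^{14},\quad N=r^6,\quad G=4r^3,\quad m=GN^2=4r^{15},$$
$$A=r^{2048},\quad \lambda=r/32,\quad \lambda_0=r/4096.$$

Steps 1–3 construct a function with tiny coefficients and a large but bounded effect. Steps 4–6 turn its coefficients into numbers of keys.

**Step 1: cells.** Take the complete bipartite graph with $2q$ vertices on each side, add a perfect matching within each side, and add $q$ isolated vertices. This graph has $2q(2q+1)$ edges, and its non-isolated vertices have degree $2q+1$.

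A *cell* has these vertices as hypotheses, each with prior $p_0=1/(4q+2)$. Its states are the empty set, the single vertices and the edges. Example 2.2 is the case $q=1$. Call an isolated vertex *lone* and any other single vertex *half*. The lone vertices and edges are the maximal states, and we call them *full*.

Put $\xi(\rho)=-1$ if $\rho$ is lone, and $\xi(\rho)=1$ if it is an edge or a half. Define

$$U=\sum_{\rho\text{ full}}\chi_\rho,\qquad V=\sum_{\rho\text{ full}}\xi(\rho)\chi_\rho,\qquad O=\sum_{\text{all states }\rho}(-1)^{|\rho|}\chi_\rho.$$

Thus $O$ is the indicator of the empty state. Equations (1) and (2) give the distribution $\nu_0$ of a cell and the following effects.

| | lone | edge | half | empty |
|---|---|---|---|---|
| $\nu_0$ | $p_0$ | $p_0^2$ | $p_0/2$ | $2p_0$ |
| $\widehat U$ | $1$ | $1$ | $-1$ | $0$ |
| $\widehat V$ | $-1$ | $1$ | $-1$ | $q$ |
| $\widehat O$ | $0$ | $0$ | $0$ | $2q+1$ |
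| $\sum_{\rho\text{ full}}\lvert\widehat{\chi_\rho}\rvert$ | $1$ | $1$ | $1$ | $q$ |

At the empty state, for instance, the lone vertices together contribute $-q/2$ to $\widehat U$ and the edges contribute $q/2$. Since $\nu_0$ decreases under inclusion, we also have $|\widehat{\chi_\rho}|\le1$ for every $\rho$.

Take $m$ independent cells, arranged in $G$ ordered groups of $N^2$. A *shape* $\tau$ gives a state to each cell. Let $K$ be its set of empty cells, let $k=|K|$, and put $\xi_s=\xi(\tau_s)$ for $s\notin K$. Let $\operatorname{sgn}\tau$ be $-1$ raised to the number of half cells. Call a set of cells *scattered* if it has at most one cell in each group.

The number $k$ is binomial, with mean $m/(2q+1)\in[2r-1,2r]$. The expected number of pairs of empty cells sharing a group is at most $(2r)^2/(2G)=1/(2r)$. Together with the Chebyshev and Chernoff bounds, this gives

$$P(K\text{ is scattered and }r\le k\le4r)\ge0.9,\qquad P(k\le\lambda)\le e^{-r/5}. \tag{5}$$

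**Step 2: signs that cancel.** For $a,b\in\mathbb F_2^{\log_2N}$, consider the $N\times N$ matrix that sends the basis vector $e_u$ to $(-1)^{b\cdot u}e_{u+a}$. These $N^2$ real Pauli matrices are signed permutation matrices, and they are mutually orthogonal in the trace inner product. Assign them bijectively to the cells of each group, writing $M_s$ for the matrix of cell $s$.

For scattered $C$, put

$$a_C=e_0^{\mathsf T}\Bigl(\prod_{s\in C}M_s\Bigr)\mathbf 1\in\{\pm1\},$$

where the product is in group order and $\mathbf 1$ is the all-ones vector. For any $K$ and any signs $\xi_s$ outside $K$, define

$$\Psi_j(K,\xi)=\sum_{\substack{C\supseteq K\text{ scattered}\\|C\setminus K|=j}}a_C\prod_{s\in C\setminus K}\xi_s.$$

This is zero unless $K$ is scattered. In that case it is the coefficient of $y^j$ in $e_0^{\mathsf T}L_1\cdots L_G\mathbf 1$. Here $L_g=M_s$ if group $g$ contains $s\in K$, and $L_g=\mathrm{Id}+y\sum_{s\in g}\xi_sM_s$ otherwise. So $\Psi_j$ is computable in polynomial time.

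Whatever the signs, orthogonality shows that $\sum_{s\in g}\xi_sM_s$ has Frobenius norm $N^{3/2}$, which bounds its operator norm. Hence $|\Psi_j|\le\sqrt N\binom GjN^{3j/2}$, and so

$$q^{-j}|\Psi_j(K,\xi)|\le r^3(4/r^2)^j. \tag{6}$$

**Step 3: the function $\gamma$.** Define a function on shapes by

$$\Phi=\frac1{8q}\sum_{d=r}^{4r}q^{-d}\sum_{\substack{C\text{ scattered}\\|C|=d}}a_C\prod_{s\notin C}U_s\left[q\sum_{s\in C}O_s\prod_{s'\in C\setminus\{s\}}V_{s'}-(2q+1)(d-1)\prod_{s\in C}V_s\right],$$

and let $\gamma=\widehat\Phi$. Since $\widehat U$ vanishes at an empty cell, the term for $C$ has effect zero unless $K\subseteq C$. When $K\subseteq C$, the table shows that the product of the $U_s$ and the bracket has effect

$$(\operatorname{sgn}\tau)\,(2q+1)(k-d+1)\,q^k\prod_{s\in C\setminus K}\xi_s.$$

Therefore

$$\gamma(\tau)=(\operatorname{sgn}\tau)\,\frac{2q+1}{8q}\sum_{\substack{j\ge0\\r\le k+j\le4r}}(1-j)\,q^{-j}\,\Psi_j(K,\xi).$$

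The term $j=0$ is $\pm1$ when $K$ is scattered and $r\le k\le4r$, and otherwise contributes nothing. The term $j=1$ vanishes. By (6), the remaining terms total at most $17/r$ in absolute value. So $|\gamma|\le1/2$ everywhere, and by (5), $|\gamma|\ge1/5$ with probability at least $0.9$. Hence $E\gamma^2\ge1/30$. Also $E\gamma=\Phi(\emptyset)=0$ by (2).

Call a shape a *pattern* if at most one of its cells is not full. Its *class* records that exceptional cell and its state, or records that there is none. There are $1+m(4q+1)\le r^{30}$ classes. Expanding the definition gives $\Phi=\sum_\rho\varphi(\rho)\chi_\rho$, summed over patterns. With $\xi$ now taken from $\rho$,

$$\varphi(\rho)=\begin{cases}\displaystyle\frac1{8q}\sum_{d=r}^{4r}\bigl(qd-(2q+1)(d-1)\bigr)q^{-d}\,\Psi_d(\emptyset,\xi)&\text{if all cells are full},\\[3mm]\displaystyle\frac{(-1)^{|\rho_s|}}8\sum_{d=r}^{4r}q^{-d}\,\Psi_{d-1}(\{s\},\xi)&\text{if }s\text{ is exceptional}.\end{cases}$$

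Thus $\varphi$ is computable in polynomial time, its denominator divides $8q^{4r+1}=8r^{56r+14}$, and (6) gives

$$|\varphi|\le16r^5(4/r^2)^{r-1}\le r^{-r}.$$

Put $Q=\varepsilon A^\lambda=\varepsilon r^{64r}$ and $B=Qr^{-r}$. As $Q$ is a power of two and $Q\ge r^{63r}$, both $B+Q\varphi(\rho)$ and $B-Q\varphi(\rho)$ are integers in $[0,2B]$.

**Step 4: the block and its keys.** Let $\mathbb F$ be the field with $A$ elements. Replace each vertex of each cell by $A$ hypotheses, labelled by the elements of $\mathbb F$, each with prior $p_0/A$. A state of the block is a shape with one label on each of its vertices. The minimal nogoods have two or three members, and we list them as clauses.

Drawing a shape and then independent uniform labels shows that the block is coherent. A state $T$ of shape $\tau$ has probability $\nu(T)=A^{-|T|}\prod_s\nu_0(\tau_s)$. Put $\gamma(T)=\gamma(\tau)$, and call $T$ typical if $k>\lambda$. Step 3 gives (b), and (5) gives the probability bound in (c).

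For a state $S$, let $l_s$ be the sum of its labels in cell $s$. Fix distinct elements $\zeta_1,\dots,\zeta_m\in\mathbb F$. The *syndrome* of $S$, in the sense of Reed–Solomon codes, is

$$\Bigl(\sum_sl_s\zeta_s^{\,i}\Bigr)_{0\le i<\lambda}\in\mathbb F^\lambda.$$

Invertibility of Vandermonde matrices gives two facts.

- If $v$ of the $l_s$ are independent and uniform and the rest are fixed, then the first $\min(v,\lambda)$ entries of the syndrome are jointly uniform.
- If two vectors $(l_s)$ differ in at most two places and give the same first two entries, then they are equal.

There are $A^{\lambda-\lambda_0}=r^{63.5r}$ syndromes whose first $\lambda_0$ entries are zero. The number of tuples $(\omega,\sigma,\text{class},c)$ with $1\le c\le2B$ is at most $2^{r+2}r^{63r+30}$, which is smaller. Encode these tuples in binary as distinct syndromes of this kind.

A state $S$ is a **key** carrying $(\omega,\sigma)$ if its shape is a pattern $\rho$ and its syndrome encodes $(\omega,\sigma,\text{class of }\rho,c)$ with

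$$c\le B+\sigma Q\varphi(\rho).$$

**Step 5: part (a).** Suppose a state $T$ contains keys $S$ and $S'$. They agree on every cell where both are full, so their vectors $(l_s)$ differ in at most two places. Both syndromes begin with two zeros, so the vectors are equal. The keys therefore have the same class, and hence the same shape. Since $T$ has at most one label on each vertex, $S=S'$.

Horn clauses can evaluate any Boolean circuit whose input bits are each supplied as one of two atoms, by using two atoms for each gate. For a given class, $T$ contains at most one state whose shape is a pattern of that class. The bits describing it are derived, cell by cell, by clauses with at most two hypotheses in the body. For each class we evaluate the circuit that tests for a key. We derive the message and sign only if every cell supplies its part and the circuit accepts. This proves (a).

If $T$ contains a key, then every state above $T$ contains that key and no other. Each $I_{\omega,\sigma}$ is then constant above $T$, which gives the second assertion of (d).

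**Step 6: the effects of keys.** Fix a state $T$ of shape $\tau$. For a pattern $\rho$, let $S_\rho$ be the random state of shape $\rho$ that copies the labels of $T$ on shared vertices and has independent uniform labels elsewhere. By (a), $I_{\omega,\sigma}$ is the sum of $\chi_S$ over the keys carrying $(\omega,\sigma)$. So (2) gives

$$\widehat I_{\omega,\sigma}(T)=\sum_{\text{patterns }\rho}\widehat{\chi_\rho}(\tau)\,P\bigl(S_\rho\text{ is a key carrying }(\omega,\sigma)\bigr). \tag{7}$$

Call cell $s$ *free* if $\rho_s\not\subseteq\tau_s$. The label sums of $S_\rho$ in the free cells are independent and uniform. Every empty cell of $\tau$ is free, except possibly the exceptional cell of $\rho$.

If $T$ is typical, there are at least $\lambda$ free cells, so the syndrome is uniform. Then (7) equals

$$A^{-\lambda}\sum_\rho\widehat{\chi_\rho}(\tau)\bigl(B+\sigma Q\varphi(\rho)\bigr).$$

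The sum of $\chi_\rho$ over one class has a factor $U_s$ for all but at most one cell. Its effect is zero because $k\ge2$. What remains is $\sigma QA^{-\lambda}\widehat\Phi(\tau)=\sigma\varepsilon\gamma(T)$, proving (c).

Now suppose $k\le\lambda$ and $T$ contains no key. Put $y=\max(1,k/128)$. If $\rho$ has no free cell, then $S_\rho\subseteq T$ is not a key. Otherwise it has $v\ge\max(1,k-1)$ free cells, and $\min(v,\lambda_0)\ge y$. The syndrome of a key begins with $\lambda_0$ zeros, so $S_\rho$ is a key with probability at most $A^{-y}$. By Step 1, the sum of $|\widehat{\chi_\rho}(\tau)|$ over one class is at most $q^k\le r^{1792y}$. Hence

$$\sum_{\omega,\sigma}|\widehat I_{\omega,\sigma}(T)|\le r^{30}\,r^{1792y}\,r^{-2048y}\le1/r.$$

This completes (d). □

### Proof of Lemma 3.4

Write the network in the form (3), so that $1\le Z\le2^b$. Let $r$ be the least power of two that is at least $\max(r_0,(8Jb)^2)$. Choose a power of two $1/\varepsilon$ such that $\theta=\varepsilon rZ\in(\frac12,1]$. Then $r\le1/\varepsilon\le r^r$. Take $J$ copies of the block of Lemma 3.3.

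**Cumulants.** For a set $\alpha$ of blocks, put

$$\operatorname{mom}(\alpha)=\theta^{|\alpha|}\sum_x\pi(x)\prod_{j\in\alpha}x_{[j]}.$$

For nonempty $\alpha$, with $\mathcal P$ ranging over its partitions, define

$$\kappa(\alpha)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{\beta\in\mathcal P}\operatorname{mom}(\beta).$$

The moment–cumulant formula [Leonov and Shiryaev, 1959] states that

$$\operatorname{mom}(\alpha)=\sum_{\mathcal P}\prod_{\beta\in\mathcal P}\kappa(\beta). \tag{8}$$

It is an algebraic identity and does not require $\pi\ge0$.

A **term** $z$ consists of:

- a nonempty set $\alpha(z)$ of blocks and a partition $\mathcal P$ of it;
- a string $u_\beta$ with $w(u_\beta)\ne0$ for each $\beta\in\mathcal P$;
- an integer between $1$ and $(|\mathcal P|-1)!\,r^{|\alpha(z)|}Z^{|\alpha(z)|-|\mathcal P|}$.

Its sign is

$$\sigma(z)=(-1)^{|\mathcal P|}\prod_{\beta\in\mathcal P}\Bigl(w(u_\beta)\prod_{j\in\beta}x_{[j]}(u_\beta)\Bigr).$$

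Substituting (3) and $\theta=\varepsilon rZ$ into the definition of $\kappa$ gives

$$\kappa(\alpha)=-\varepsilon^{|\alpha|}\sum_{z:\ \alpha(z)=\alpha}\sigma(z). \tag{9}$$

A term can be written in $J(3\log_2r+2b)\le r$ bits. We fix one encoding of each term and regard it as a message.

**The constraint.** Put $\sigma_j(z)=\sigma(z)$ for the first block $j$ of $\alpha(z)$, and $\sigma_j(z)=1$ for its other blocks. Declare a tuple of states inconsistent if there is a term $z$ such that every block $j\in\alpha(z)$ contains a key carrying $(z,\sigma_j(z))$.

This takes polynomially many Horn clauses. By Lemma 3.3(a), each block supplies at most one message, with each bit given as one of two atoms. For each block, a circuit tests whether its message is a term $z$ and computes $\alpha(z)$ and the signs. We derive *false* if it is a term and, for every $j$, either $j\notin\alpha(z)$ or block $j$ has a key with the required message and sign. This condition is monotone in the atoms already derived.

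**The distribution.** The indicator of consistency on tuples of states is

$$\prod_z\Bigl(1-\prod_{j\in\alpha(z)}I_{z,\sigma_j(z)}(T_j)\Bigr).$$

Expand this product. Since a block holds at most one key, only collections $\mathcal C$ of terms with pairwise disjoint sets $\alpha(z)$ survive. Taking effects gives

$$\frac{\mu(T_1,\dots,T_J)}{\prod_j\nu(T_j)}=\sum_{\mathcal C}\prod_{z\in\mathcal C}(-g_z),\qquad g_z=\prod_{j\in\alpha(z)}\widehat I_{z,\sigma_j(z)}(T_j). \tag{10}$$

This has the form of a polymer partition function [Kotecký and Preiss, 1986].

Let $Y$ be the set of blocks whose states are typical. For nonempty $\alpha\subseteq Y$, Lemma 3.3(c) and (9) give

$$\sum_{z:\ \alpha(z)=\alpha}(-g_z)=\kappa(\alpha)\prod_{j\in\alpha}\gamma(T_j).$$

By (8), for any $Y'\subseteq Y$, the part of (10) that uses only blocks in $Y'$ is

$$R(Y')=\sum_{\alpha\subseteq Y'}\operatorname{mom}(\alpha)\prod_{j\in\alpha}\gamma(T_j)=\sum_x\pi(x)\prod_{j\in Y'}\bigl(1+\theta x_{[j]}\gamma(T_j)\bigr).$$

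When all blocks are typical, this is (4).

**Coherence.** Suppose $\pi\ge0$. Formula (1) vanishes on nogoods, so let the tuple be consistent. Each factor $1+\theta x_{[j]}\gamma(T_j)$ is at least $1/2$. Hence

$$0<R(Y\setminus\beta)\le2^{|\beta|}R(Y)\qquad(\beta\subseteq Y).$$

Call a term *irregular* if $\alpha(z)\not\subseteq Y$. Group the collections in (10) by their irregular terms. Summing over the other terms gives $R$ of the unused typical blocks. So (10) differs from $R(Y)$ by at most $(e^\Lambda-1)R(Y)$, where

$$\Lambda=\sum_{z\text{ irregular}}2^{|\alpha(z)\cap Y|}\,|g_z|.$$

In a summand of $\Lambda$, each typical block contributes a factor $2\varepsilon|\gamma|\le1/r$. By Lemma 3.3(d), the factors contributed by any one atypical block sum, over all terms, to at most one. There are two cases.

- Suppose $z$ uses a typical block. Charge it to one of its atypical blocks. Each block is charged at most $1/r$ in total.

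- Suppose $z$ uses no typical block. By consistency, some block $j\in\alpha(z)$ lacks the key that $z$ requires. If that block holds another key, then $g_z=0$. Otherwise charge $z$ to it. By Lemma 3.3(d), each block is again charged at most $1/r$.

Thus $\Lambda\le2J/r\le1/2$, and (10) is at least $(2-\sqrt e)R(Y)>0$. The theory is coherent. □

## References

[Abbes, 2025] S. Abbes. Configured spaces and their Möbius polynomials. arXiv:2508.12795.

[Barrett *et al.*, 2019] J. Barrett, N. de Beaudrap, M. J. Hoban and C. M. Lee. The computational landscape of general physical theories. *npj Quantum Information* 5. arXiv:1702.08483.

[Berkowitz, 1982] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

[Broadrick *et al.*, 2025] O. Broadrick, S. Agarwal, G. Van den Broeck and M. Bläser. The limits of tractable marginalization. *ICML*. arXiv:2506.12020.

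[Buchman and Poole, 2017] D. Buchman and D. Poole. Negative probabilities in probabilistic logic programs. *International Journal of Approximate Reasoning* 83.

[Dagum and Luby, 1993] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60.

[Fenner, 2003] S. Fenner. PP-lowness and a simple definition of AWPP. *Theory of Computing Systems* 36.

[Fortnow and Rogers, 1999] L. Fortnow and J. Rogers. Complexity limitations on quantum computation. *Journal of Computer and System Sciences* 59.

[Goldwasser and Sipser, 1986] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*.

[Harvey *et al.*, 2018] N. J. A. Harvey, P. Srivastava and J. Vondrák. Computing the independence polynomial: from the tree threshold down to the roots. *SODA*. arXiv:1608.02282.

[Kotecký and Preiss, 1986] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics* 103.

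[Laskey and Lehner, 1989] K. B. Laskey and P. E. Lehner. Assumptions, beliefs and probabilities. *Artificial Intelligence* 41.

[Leonov and Shiryaev, 1959] V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. *Theory of Probability and its Applications* 4.

[Littman *et al.*, 1998] M. L. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research* 9.

[Poole, 1991] D. Poole. Representing Bayesian networks within probabilistic Horn abduction. *UAI*. arXiv:1303.5738.

[Poole, 1993] D. Poole. Probabilistic Horn abduction and Bayesian networks. *Artificial Intelligence* 64.

[Sato, 1995] T. Sato. A statistical learning method for logic programs with distribution semantics. *ICLP*.

[Shearer, 1985] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5.

[Stockmeyer, 1983] L. Stockmeyer. The complexity of approximate counting. *STOC*.

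[Toda and Ogiwara, 1992] S. Toda and M. Ogiwara. Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 21.

[Valiant and Vazirani, 1986] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

[Yap, 1983] C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26.
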